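# DEGREE EQUALIZATION AND AN EXACT FOURTH-ORDER BARRIER FOR LINEAR SIGNED GRAPH CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated graph convolution reweights messages by degree and then smooths or sharpens with one signed scalar per layer. We determine how much smoothness such networks can exploit when estimating class probabilities in squared error. The networks are linear and use one propagation operator throughout. The graph is a latent position graph on a torus, with a compactly supported link whose Fourier transform is positive and decays polynomially. The sampling density is only bounded above and below. Under every smooth symmetric source–receiver degree rule, these networks saturate at smoothness one. We remove this obstruction with a potential that equalizes weighted degrees, and prove that it corrects all neighborhood moments at once. Smoothing alone then has order exactly two, and one scalar in $[-1,1]$ per layer has order exactly four. Two channels with different scalars attain, at every smoothness, the minimax rate of an estimator that sees the positions. The upper bounds require polynomially large degrees and edges no longer than the optimal bandwidth. The barriers hold at every depth, for degrees at least $\log^2 n$, and the fourth-order barrier holds for all symmetric edge weights bounded above and below.

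## 1 INTRODUCTION

Graph convolution uses degrees to decide how much each neighbor contributes (Kipf & Welling, 2017; Hamilton et al., 2017). Anonymous (2026) refines this choice in two ways. Degree-potential calibration adjusts each message using the degrees of its endpoints. Signed spectral calibration (SSC) then applies $I-\tau L$, with one scalar $\tau\in(-1,1)$ per layer. In that study, finer coefficients bring no consistent gain. Two questions drive the work: how should degrees guide message weights, and how much spectral flexibility is needed afterwards?

We answer both for linear networks on latent position graphs. In dimension $m$, a target of smoothness $\beta$ can be estimated with squared error $n^{-2\beta/(2\beta+m)}$ when positions are observed, and no faster (Stone, 1982). The *order* of an architecture is the largest $\beta$ at which it attains this rate from the graph alone, uniformly over bounded sampling densities. Irregular sampling is what creates degree contrast in this model, so we impose no smoothness on the density.

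Table 1: Exact orders under the assumptions of Section 2. Attainment also needs the radius and degree conditions of Theorem 1.

| Message weights | Spectral calibration | Order | Best rate for arbitrarily smooth targets |
|---|---|---|---|
| Source–receiver degree rule | One signed scalar per layer | 1 | $n^{-2/(2+m)}$ |
| Equalizing potential | Smoothing only | 2 | $n^{-4/(4+m)}$ |
| Equalizing potential | One signed scalar per layer | 4 | $n^{-8/(8+m)}$ |
| Equalizing potential | Two channels, separate scalars | $\infty$ | $n^{-2\beta/(2\beta+m)}$ for every $\beta$ |

Our contributions are:

- We show that bounded positive weights that make weighted degrees nearly constant also correct every spatial moment of the neighborhoods, although these moments are never observed (Proposition 2). Such weights can be computed by message passing and give the upper bounds in the last three rows (Theorem 1).
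- We prove that a shared signed scalar has order exactly four. Up to that smoothness, no finer parameterization improves the rate. Beyond it, sharing costs a power of $n$ at every depth, even if the edge weights are chosen with knowledge of the target (Theorem 2).
- We prove that endpoint degrees cannot replace the potential. Every smooth symmetric rule based on them leaves a shared-scalar network at order one (Theorem 3).

## 2 Background

**Latent position graphs.** Positions $X_1,\dots,X_n$ are independent on $\mathbb R^m/\mathbb Z^m$ with density $p$, called the design. We assume only $1/B\le p\le B$ for a fixed $B\ge2$. Given the positions, each pair is joined independently with probability $\rho K(z_{ij})$, where $z_{ij}=(X_j-X_i)/r$ uses the shortest displacement and $\rho\|K\|_\infty\le1/2$. The adjacency $A$ includes self-loops, and $d_i=\sum_jA_{ij}$. The degree scale is $d=n\rho r^m$. Throughout, $r\to0$ and $d\ge\log^2n$.

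The link $K\ge0$ is even, continuous, supported in the unit ball, and has integral one. For some $s>m$ we assume

$$\widehat K(\xi):=\int K(z)e^{-\mathrm i\xi\cdot z}dz\asymp(1+|\xi|)^{-s}.\tag{1}$$

The normalized $C^2$ Wendland function is an example in every dimension (Wendland, 2005, Chapter 10). The hard-threshold link is excluded. Positivity has a direct meaning: if $\widehat K(2\pi rk)=0$, then the design $1+\frac12\cos(2\pi k\cdot x)$ has constant expected degree.

Labels $Y_i\in\{-1,1\}$ are conditionally independent with means $f(X_i)$. The target lies in the Hölder ball $\mathcal F_\beta=\{\|f\|_{C^\beta}\le1/2\}$, with $\beta\ge1$. We identify a function with its vector of node values, write $\|v\|^2=n^{-1}\sum_iv_i^2$, and study

$$R(\hat f,f)=\mathbb E\big[\|\hat f-f\|^2\mid X,A\big].$$

Constants may depend on $m,K,B,\beta$ and other fixed parameters, but not on $n,r,d,p$. "With high probability" (w.h.p.) means with probability tending to one over $(X,A)$, uniformly in $p$.

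**Degree-aware propagation.** Symmetric weights $c_{ij}$, bounded above and below by fixed positive constants, define

$$P_{ij}=\frac{A_{ij}c_{ij}}{\sum_kA_{ik}c_{ik}},\qquad L=I-P.\tag{2}$$

A *degree rule* sets $c_{ij}=\chi(d_i/d,d_j/d)$ for a fixed positive symmetric $C^1$ function $\chi$. Taking $\chi(x,y)=(xy)^{-\alpha}$ gives mean aggregation at $\alpha=0$, row-normalized GCN at $\alpha=1/2$, and the density correction of Coifman & Lafon (2006) at $\alpha=1$.

**Regression on graphs.** Gjorgjevski et al. (2024) analyze local averaging on latent position graphs for $\beta\le1$. Green et al. (2021) and Rosa & Rousseau (2024) obtain optimal or nearly optimal rates at higher smoothness on neighborhood graphs, assuming a smooth design. Local polynomials adapt to the design (Fan, 1992), but need coordinates. Theorem 1 needs neither a smooth design nor coordinates.

**Graph filtering.** Sharpening by repeated use of a smoother goes back to twicing (Tukey, 1977) and to Kaiser & Hamming (1977), whose polynomials we use. Taubin (1995) alternates positive and negative Laplacian steps on meshes. Saturation of positive operators at order two is classical (Korovkin, 1960), as is the log-concavity of real-rooted polynomials between their roots. We turn the latter into a statistical lower bound that is uniform over depths and edge weights.

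## 3 Degree-Equalized Graph Convolution

### 3.1 DEGREE EQUALIZATION

**Equalizing potential.** Fix a sufficiently large constant $b$. We call $w$ *equalizing*, and $\log w$ an equalizing potential, if

$$w\in[1/b,b]^n,\qquad\|Aw/d-\mathbf 1\|\le b/\sqrt d.\tag{3}$$

Equalized propagation is (2) with $c_{ij}=w_iw_j$. It is unchanged when $w$ is rescaled. The equation $Aw\propto\mathbf 1$ is a graph version of the density compensation of Pipe & Menon (1999), and the box constraint resembles kernel mean matching (Huang et al., 2006).

Let $\bar d$ and $d_{\max}$ be the mean and maximum degree. Starting from $w=\mathbf 1$, repeat $\lceil\bar d\rceil$ times

$$w\leftarrow\operatorname{clip}_{[1/(2B^2),\,2B^2]}\big(w-d_{\max}^{-2}A(Aw-\bar d\mathbf 1)\big).\tag{4}$$

**Proposition 1** (Existence and computation)**.** W.h.p., $w^*_i=1/p(X_i)$ is equalizing, and (4) returns a multiple of an equalizing vector.

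**Neighborhood moments.** Condition (3) does not force $w$ to be close to $w^*$. It nevertheless controls the quantities that determine bias. For a multi-index $a$, put

$$\kappa_a=\int K(z)z^adz,\qquad\eta^a_i=\frac1d\sum_jA_{ij}w_jz_{ij}^a-\kappa_a.$$

Define the Dirichlet form $\mathcal E(u,v)=\frac1{2nd}\sum_{i,j}A_{ij}c_{ij}(u_j-u_i)(v_j-v_i)$, and write $\mathcal E(v)=\mathcal E(v,v)$.

**Proposition 2** (One moment controls all moments)**.** W.h.p., every equalizing $w$ satisfies, for all $a$, all unit multi-indices $e$, and all $v\in\mathbb R^n$,

$$\|\eta^a\|\lesssim\frac{3^{|a|}}{\sqrt d},\qquad\Big|\frac1n\sum_iw_i\eta_i^ev_i\Big|\lesssim\sqrt{\frac{\mathcal E(v)}d}.\tag{5}$$

The first bound says that weighted neighborhoods look uniformly sampled. The second says that the remaining drift barely affects slowly varying states, which limits its accumulation across layers. Appendix A.2 proves both propositions.

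### 3.2 SIGNED SPECTRAL CALIBRATION

**Cascades.** A *cascade* is an estimator $g(L)Y$ with

$$g(\mu)=a_0\prod_{l=1}^{\ell}(1-\tau_l\mu),\qquad a_0\in\mathbb R,\quad\tau_1=1,\quad|\tau_l|\le1,\tag{6}$$

of any length $\ell$. It is *smoothing* if every $\tau_l\ge0$. A linear SSC layer $H\mapsto(I-\tau L)PHW$ contributes the factors $1-\mu$ and $1-\tau\mu$. A stack of these layers with input $Y$ and a linear readout is therefore a cascade, whatever its width.

The expansion $\log(g/a_0)=-\mu\sum\tau_l-\frac12\mu^2\sum\tau_l^2-\cdots$ suggests the barrier. Signs can cancel the first sum but not the second, and $L^2$ acts as a fourth derivative. The following form of this observation needs only three frequencies.

**Lemma 1** (Three-point rigidity)**.** *For each $C_0$ there are $\zeta_0,c>0$ with the following property. Suppose $0<2\mu_1\le\mu_2\le\min(1/2,C_0\mu_1)$, and a cascade satisfies $|g-1|\le\zeta\le\zeta_0$ at $0,\mu_1,\mu_2$. Then $\mu_2\lesssim\sqrt\zeta$ and $g\ge1/2$ on $[0,c\mu_2/\sqrt\zeta]$. For smoothing cascades, both conclusions hold with $\zeta$ in place of $\sqrt\zeta$.*

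An accurate cascade must therefore pass a wide band of noise.

**Two channels.** Now give two channels the separate scalars $-1$ and $0$, so that their layer responses are $(1-\mu)(1+\mu)$ and $1-\mu$. Before each layer and at the readout, add a multiple of the second channel to the first. By Horner's scheme in $1+\mu$, a network with $\ell$ layers realizes $(1-\mu)^\ell q(\mu)$ for every polynomial $q$ of degree at most $\ell$.

Let $\operatorname{Maj}_k(x)=\mathbb P\{\operatorname{Bin}(2k-1,x)\ge k\}$. For even $T$ we use

$$g_2=(1-\mu)^T,\qquad g_4=(1-\mu^2)^T,\qquad g_\infty=\operatorname{Maj}_k\big((1-\mu)^T\big),\quad k=\lceil\beta/2\rceil.\tag{7}$$

The first is a smoothing cascade, and the second is SSC at the endpoint $\tau=-1$. Since $\operatorname{Maj}_k(x)$ is $x^k$ times a polynomial of degree $k-1$, the third is a two-channel network of depth $kT$.

**Computational cost.** Equalization takes $O(d)$ sparse products, once per graph. Each layer takes at most two. Neither step uses $K$, $p$, or the positions. The depth depends on $r$ and $\beta$.

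## 4 Rates and Barriers

### 4.1 Attainable Rates

**Theorem 1** (Optimal rates under arbitrary bounded designs)**.** Let $h=n^{-1/(2\beta+m)}$. Assume $r\le h$ and $d\ge\max(h^{2-2\beta},n^{c_0})$ for some fixed $c_0>0$. W.h.p.,

$$\sup_{f\in\mathcal F_\beta}R(g(L)Y,f)\lesssim n^{-2\beta/(2\beta+m)}$$

in each of the following cases, for a suitable $T$ of the stated order:

1. $\beta=1$: mean aggregation and $g_2$, with $T\asymp(h/r)^2$.
2. $\beta\le2$: equalized propagation and $g_2$, with $T\asymp(h/r)^2$.
3. $\beta\le4$: equalized propagation and $g_4$, with $T\asymp(h/r)^4$.
4. Any $\beta$: equalized propagation and $g_\infty$, with $T\asymp(h/r)^2$.

The proof (Appendix A.3) uses only independent noise of bounded variance. It thus also covers labels revealed independently with a fixed probability, after rescaling. For fresh labels, the excess classification error of $\operatorname{sign}\hat f$ is at most $\|\hat f-f\|$, so its conditional expectation is $O(h^\beta)$.

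Standard testing arguments (Appendix A.6) supply the benchmarks.

**Proposition 3** (Benchmarks)**.** Let $h=n^{-1/(2\beta+m)}$.

(a) W.h.p., every procedure, even one given the positions, has worst-case risk $\gtrsim h^{2\beta}$ and worst-case excess classification error $\gtrsim h^\beta$ over $\mathcal F_\beta$.

(b) Suppose $\sqrt K$ is Lipschitz and $p\equiv1$. For some $f\in\mathcal F_\beta$, every estimator based on $(A,Y)$ has $R\gtrsim r^2/d$ with probability bounded below.

The rates in Theorem 1 are therefore optimal. For such links, the condition $d\gtrsim h^{2-2\beta}$ is also necessary at $r=h$.

### 4.2 Order Barriers

The next two theorems need only the standing assumptions of Section 2.

**Theorem 2** (Fourth-order barrier)**.** Fix $\beta$ and the bounds on the weights in (2). There is a trigonometric polynomial $f\in\mathcal F_\beta$ such that, for every design, w.h.p. every choice of weights and every cascade satisfy

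$$R(g(L)Y,f)\gtrsim n^{-8/(8+m)}.$$

Smoothing cascades satisfy $R\gtrsim n^{-4/(4+m)}$. When $p\equiv1$, both bounds also hold for the symmetric GCN Laplacian $I-D^{-1/2}AD^{-1/2}$, where $D=\operatorname{Diag}(d_i)$.

**Theorem 3** (Degree rules have order one)**.** Fix $\beta$ and a degree rule. There are $f\in\mathcal F_\beta$ and designs $p=p_n$ with $1/2\le p\le2$ such that w.h.p. every cascade satisfies

$$R(g(L)Y,f)\gtrsim n^{-2/(2+m)}+r^2.$$

These bounds hold simultaneously over the parameters. The parameters may therefore depend on the graph, the positions, and $f$, though not on the labels being filtered. Theorem 3 includes the Coifman–Lafon rule, whose limiting operator is independent of any fixed smooth design. Appendices A.4 and A.5 give the proofs.

Together, the results show that a row of Table 1 with order $q$ has worst-case rate $n^{-2\gamma/(2\gamma+m)}$ over $\mathcal F_\beta$, where $\gamma=\min(\beta,q)$. This holds whenever the conditions of Theorem 1 are met at smoothness $\gamma$.

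## 5 Conclusion

In this model, an equalizing potential removes the effect of irregular sampling, which endpoint degrees cannot do for a cascade. After equalization, one signed scalar per layer is rate-optimal exactly up to smoothness four, and a second channel removes the limit. The barriers concern squared error for linear networks with one shared operator. They do not cover nonlinear activations, general residual connections, the layer-dependent mixtures of Anonymous (2026), or classification error itself. The order of unrestricted filters under degree rules, and the case of links violating (1), are not determined here.

## A Theoretical Analysis

Appendix A.1 collects properties of the random graph. Appendices A.2 and A.3 prove the positive results, and Appendices A.4–A.6 prove the lower bounds.

### A.1 Concentration and Spectral Geometry

Write $\bar A=A/d$, $\epsilon=d^{-1/2}$, and $K_r=r^{-m}K(\cdot/r)$. Note that $d\lesssim nr^m$. Decompose

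$$\bar A=\mathbf K+N,\qquad\mathbf K_{ij}=K_r(X_i-X_j)/n.$$

By (1), $\mathbf K$ is positive semidefinite, with trace $K(0)r^{-m}$.

Partition the torus into $M^m$ equal cubic cells $Q$ with centers $x_Q$. Take $M\asymp1/r$ odd, and large enough that $K((x-y)/r)\ge K(0)/2$ whenever $x,y$ lie in the union of two cells sharing a face. Let $\mathcal T$ be the real trigonometric polynomials with frequencies $|k|_\infty<M/2$.

We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Let $\mathcal H$ be the Hilbert space with norm $\|u\|_{\mathcal H}^2=\sum_k|\hat u_k|^2/\widehat K(2\pi rk)$. Its reproducing kernel is $K_r(x-y)$.

**Lemma 2** (Concentration)**.** *W.h.p.:*

*(a) Every cell contains $\asymp nr^m$ nodes, and $\max_i|d_i/d-(K_r*p)(X_i)|=o(1)$.*

*(b) $\|N\|_{\rm op}\lesssim\epsilon$ and $\max_{i,Q}|\sum_{j\in Q}N_{ij}|=o(1)$.*

*(c) For all $u\in\mathcal H$, $\|u\|^2\lesssim\|u\|_2^2+\epsilon\|u\|_{\mathcal H}^2$ and $\|u\|_2^2\lesssim\|u\|^2+\epsilon\|u\|_{\mathcal H}^2$.*

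*Proof.* Part (a) and the second claim in (b) follow from the scalar Bernstein inequality and a union bound, because $d\ge\log^2n$.

A symmetric matrix with independent centered entries bounded by one, and row variance sums at most $v$, has norm at most $C\sqrt v+x$ except with probability $ne^{-x^2/C}$ (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). Apply this given $X$, with $v\lesssim d$ and $x=\sqrt d$. The diagonal of $N$ is $O(1/d)$, so (b) follows.

Part (c) is a standard kernel sampling argument (Bach, 2017). Put $k_x=K_r(\cdot-x)$, $\Sigma=\mathbb E\,k_X\otimes k_X$, and $\lambda=C'\log n/(nr^m)\lesssim\epsilon$. The positive operators

$$Z_i=(\Sigma+\lambda)^{-1/2}(k_{X_i}\otimes k_{X_i})(\Sigma+\lambda)^{-1/2}$$

have norm and trace at most $V=K(0)n/(C'\log n)$. Testing $\Sigma$ on the constant function shows $1/2\le\|\mathbb EZ_i\|_{\rm op}\le1$. For such independent operators, the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1; Minsker, 2017) gives

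$$\mathbb P\Big\{\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|_{\rm op}>\frac12\Big\}\le CVe^{-cn/V}.$$

This tends to zero for large $C'$. Outside this event, $|\|u\|^2-\int u^2p|\le\frac12(\int u^2p+\lambda\|u\|_{\mathcal H}^2)$ for every $u$. □

We work on this event from now on. For weights as in (2), let $\sigma_i=\sum_j\bar A_{ij}c_{ij}\asymp1$ and $\langle u,v\rangle_\sigma=n^{-1}\sum_i\sigma_iu_iv_i$. Then $L$ is self-adjoint for this inner product, and $\mathcal E(u,v)=\langle u,Lv\rangle_\sigma$. Let $\Pi_I$ be its spectral projection onto a set $I$. The energies for different admissible weights agree up to constant factors.

**Lemma 3** (Spectral geometry)**.** *For all weights as in (2):*

*(a) Every $u\in\mathcal T$ satisfies $\|u\|\lesssim\|u\|_2\lesssim\|u\|+r\|\nabla u\|_2$ and $\mathcal E(u)\lesssim r^2\|\nabla u\|_2^2$.*

*(b) There is a linear map $v\mapsto\tilde v$ from $\mathbb R^n$ to $\mathcal T$ with $\|v-\tilde v\|+r\|\nabla\tilde v\|_2\lesssim\mathcal E(v)^{1/2}$.*

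*(c) Zero is a simple eigenvalue of $L$, and all others are $\gtrsim r^2$. For some constant $t_0\in(0,1)$ and all $0<t\le t_0$, the interval $[0,t]$ contains $\asymp1+(t/r^2)^{m/2}$ eigenvalues.*

*Proof.* (a) On $\mathcal T$, the root mean square over cell centers equals $\|\cdot\|_2$. Also $\|\partial^au\|_2\le(\pi M)^{|a|-1}\|\nabla u\|_2$ for $|a|\ge1$, and $r\|\nabla u\|_2\lesssim\|u\|_2$. Taylor's series gives

$$\sup_{|x-x_Q|\le2r}|u(x)-u(x_Q)|\le\sum_{|a|\ge1}\frac{(2r)^{|a|}}{a!}|\partial^au(x_Q)|.$$

The root mean square of the right side over $Q$ is $\lesssim r\|\nabla u\|_2$. Every edge meeting $Q$ has both endpoints within $2r$ of $x_Q$. Lemma 2(a) now gives all three bounds.

(b) Let $U$ be the set of nodes in two adjacent cells, and subtract from $v$ its mean on $U$. Then $\sum_{i,j\in U}\mathbf K_{ij}(v_i-v_j)^2\gtrsim\sum_{i\in U}v_i^2$. By Lemma 2(b),

$$\sum_{i,j\in U}N_{ij}(v_i-v_j)^2=2\sum_{i\in U}v_i^2\sum_{j\in U}N_{ij}-2\sum_{i,j\in U}N_{ij}v_iv_j=o(1)\sum_{i\in U}v_i^2.$$

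Sum over $U$, and write $v_Q$ for cell means. This yields

$$\frac1n\sum_Q\sum_{i\in Q}(v_i-v_Q)^2+M^{-m}\sum_{Q\sim Q'}(v_Q-v_{Q'})^2\lesssim\mathcal E(v).$$

Let $\tilde v\in\mathcal T$ interpolate the values $v_Q$ at the centers. Since $|e^{2\pi\mathrm ik/M}-1|\ge4|k|/M$ for $|k|<M/2$, the second sum is $\gtrsim r^2\|\nabla\tilde v\|_2^2$. The first sum and the oscillation bound from (a) control $\|v-\tilde v\|$.

(c) Parts (a), (b), and Poincaré's inequality give $\|v-\int\tilde v\|\lesssim\mathcal E(v)^{1/2}/r$, which proves the gap. For small $c$, polynomials with frequencies at most $c\sqrt t/r$ satisfy $\|u\|\gtrsim\|u\|_2$ and $\mathcal E(u)\le t\|u\|_\sigma^2$. The min–max principle gives the lower count.

For the upper count, take $v$ in the range of $\Pi_{[0,t]}$, and suppose $\tilde v$ has no frequency of size at most $C\sqrt t/r$. Then (a) and (b) give $\|v\|\lesssim(\sqrt t+1/C)\|v\|$. For large $C$ and small $t_0$ this forces $v=0$. Hence these low Fourier coefficients determine $v$. □

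### A.2 Degree Equalization

For any $w$ with bounded entries, define

$$\nu=\frac1n\sum_jw_j\delta_{X_j}-dx,\qquad u=K_r*\nu,\qquad\text{so that}\quad\bar Aw-\mathbf 1=Nw+u.$$

The reproducing property gives $\|u\|_{\mathcal H}^2=\int u\,d\nu\lesssim\|u\|+\|u\|_2$. Substituting this into Lemma 2(c) shows that

$$\min(\|u\|,\|u\|_2)\lesssim\epsilon\quad\Longrightarrow\quad\|u\|+\|u\|_2+\|u\|_{\mathcal H}^2\lesssim\epsilon.\tag{8}$$

*Proof of Proposition 1.* For $w=w^*$, the function $u$ is the average of the independent centered functions $U_j=w_j^*K_r(\cdot-X_j)-1$. They satisfy $\|U_j\|_2^2\lesssim r^{-m}$ and $\mathbb E\langle U_1,U_2\rangle_{L^2}^2\lesssim r^{-m}$. The diagonal part of $\|u\|_2^2$ is thus $O(1/(nr^m))$. The off-diagonal part has second moment $O(n^{-2}r^{-m})$, so it exceeds $1/(nr^m)$ with probability $O(r^m)$. Hence $\|u\|_2\lesssim\epsilon$ w.h.p. By (8) and Lemma 2(b), $w^*$ is equalizing.

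Iteration (4) is projected gradient descent for $\frac12\|Aw/\bar d-\mathbf 1\|^2$, whose gradient has Lipschitz constant at most $(d_{\max}/\bar d)^2=O(1)$. After $k$ steps, the objective exceeds its minimum by at most this constant times the squared diameter of the box, divided by $2k$ (Beck & Teboulle, 2009, Theorem 3.1). The point $(\bar d/d)w^*$ is feasible and has objective $O(\epsilon^2)$. So the output $w$ has objective $O(\epsilon^2)$, and $(d/\bar d)w$ is equalizing. □

*Proof of Proposition 2.* **Step 1: all moments.** By (3) and Lemma 2(b), $\|u\|\lesssim\epsilon$, so (8) applies. Let $\varphi$ be $z^a$ times a fixed smooth cutoff that equals one on the unit ball and is supported in the ball of radius two. Its derivatives of any fixed order are $O(3^{|a|})$. Hence

$$|\widehat\varphi(\xi)|\lesssim3^{|a|}(1+|\xi|)^{-s-m-1}.$$

Convolving with (1), and using $(1+|\xi-\xi'|)^{-s}\le(1+|\xi|)^{-s}(1+|\xi'|)^s$, gives

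$$|\widehat{K\varphi}(\xi)|\lesssim3^{|a|}\widehat K(\xi).\tag{9}$$

Now write $\eta_i^a=u^a(X_i)+\sum_jN_{ij}\varphi(z_{ij})w_j$, where $u^a$ has Fourier coefficients $\widehat{K\varphi}(-2\pi rk)\hat\nu_k$. By (9), these are at most $C3^{|a|}|\hat u_k|$ in modulus. Equation (8) and Lemma 2(c) give $\|u^a\|\lesssim3^{|a|}\epsilon$.

For the noise term, expand $\varphi(z_{ij})=\sum_kr^m\widehat\varphi(2\pi rk)e^{2\pi\mathrm ik\cdot(X_j-X_i)}$. The coefficients have absolute sum $O(3^{|a|})$, and each term conjugates $N$ by a unitary diagonal matrix. So the matrix $(N_{ij}\varphi(z_{ij}))$ has norm $O(3^{|a|}\epsilon)$. This proves the first bound in (5).

**Step 2: the drift.** By Step 1 and Lemma 3(b), replacing $v$ with $\tilde v$ costs $O(\epsilon\mathcal E(v)^{1/2})$. Since $\kappa_e=0$ and $z_{ji}=-z_{ij}$,

$$\begin{aligned}\frac1n\sum_iw_i\eta_i^e\tilde v_i&=-\frac1{2n}\sum_{i,j}\bar A_{ij}w_iw_jz_{ij}^e(\tilde v_j-\tilde v_i)\\&=-\frac12\sum_{|a|\ge1}\frac{r^{|a|}}{a!}\,\frac1n\sum_iw_i\,\partial^a\tilde v(X_i)\,(\kappa_{a+e}+\eta_i^{a+e}).\end{aligned}$$

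Each $\partial^a\tilde v$ lies in $\mathcal T$ and has integral zero, and $\widehat K(2\pi rk)\gtrsim1$ on the frequencies of $\mathcal T$. Therefore

$$\Big|\frac1n\sum_iw_i\partial^a\tilde v(X_i)\Big|=\Big|\int\partial^a\tilde v\,d\nu\Big|\lesssim\|\partial^a\tilde v\|_2\|u\|_2\lesssim\epsilon\|\partial^a\tilde v\|_2.$$

We have $|\kappa_{a+e}|\le1$, and Step 1 bounds the terms containing $\eta^{a+e}$. The whole expression is at most

$$C\epsilon\sum_{|a|\ge1}\frac{(3r)^{|a|}(\pi M)^{|a|-1}}{a!}\|\nabla\tilde v\|_2\lesssim\epsilon r\|\nabla\tilde v\|_2\lesssim\epsilon\,\mathcal E(v)^{1/2}.\qquad□$$

For a Lipschitz function $G$, the product rule on edges and (5) give

$$\Big|\frac1n\sum_iw_i\eta_i^eG_iv_i\Big|\lesssim\epsilon\big(\|G\|_\infty\mathcal E(v)^{1/2}+r\operatorname{Lip}(G)\|v\|\big).\tag{10}$$

### A.3 Attainable Rates

**Lemma 4** (Bias)**.** *Let propagation be equalized, $r\le h\le1$, and $t=r^2/h^2$. Suppose $|1-g(\mu)|\lesssim\min(1,(\mu/t)^k)$ on the spectrum, for a fixed integer $k\ge\beta/2$. Then $\|g(L)f-f\|\lesssim h^\beta+\epsilon h$ for all $f\in\mathcal F_\beta$.*

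*Proof.* **Step 1: smooth approximation.** Convolve $f$ at scale $h$ with a smooth compactly supported kernel of mass one whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. The result $F_0$ satisfies $\|f-F_0\|_\infty\lesssim h^\beta$ and $\|\nabla^iF_0\|_\infty\lesssim\max(1,h^{\beta-i})$.

Put $\Delta_rF=F-K_r*F$ and $F_j=(\Delta_r/t)^jF_0$. Since $K$ is even, $\|\Delta_rF\|_\infty\lesssim r^2\|\nabla^2F\|_\infty$. Hence, for $j\le k$ and fixed $i$,

$$\|\nabla^iF_j\|_\infty\lesssim\max(h^{2j},h^{\beta-i}).$$

In particular $\|F_k\|_\infty\lesssim h^\beta$, and $\|\nabla^iF_j\|_\infty\lesssim h^{1-i}$ for $i\ge1$.

**Step 2: consistency in the energy norm.** Let $E_j=LF_j-\Delta_rF_j$ and $J=\lceil\beta\rceil+2$. Using $\sigma_i=w_i(1+\eta_i^0)$ and Taylor's formula,

$$\sigma_i(E_j)_i=-w_i\sum_{1\le|a|<J}\frac{r^{|a|}}{a!}\partial^aF_j(X_i)\eta_i^a-w_i\eta_i^0\Delta_rF_j(X_i)+O(r^Jh^{\beta-J}).$$

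Apply (10) to the terms with $|a|=1$. By (5), the other explicit terms have norm $O(\epsilon r^2/h)$. The remainder is $O(th^\beta)$. Thus

$$|\langle E_j,v\rangle_\sigma|\lesssim\epsilon h\sqrt{t\,\mathcal E(v)}+t(\epsilon h+h^\beta)\|v\|.$$

Let $S=(I+L/t)^{-1}$. Both $S$ and $I-S$ are self-adjoint contractions for $\langle\cdot,\cdot\rangle_\sigma$, and $\mathcal E(Sv)\le t\|v\|_\sigma^2$. Duality gives $\|SE_j/t\|\lesssim\epsilon h+h^\beta$.

**Step 3: iteration.** We have $(I-S)F_j=S(L/t)F_j=SF_{j+1}+SE_j/t$. Therefore

$$(I-S)^kF_0=S^kF_k+\sum_{j<k}(I-S)^{k-1-j}S^j(SE_j/t),$$

which has norm $O(h^\beta+\epsilon h)$. Since $|1-g(\mu)|\lesssim(\mu/(t+\mu))^k$, the same bound holds for $(I-g(L))F_0$. The difference $f-F_0$ contributes $O(h^\beta)$. □

The label variances lie in $[3/4,1]$, and $L$ is symmetrized by a diagonal matrix with entries $\asymp1$. So for every filter

$$R(g(L)Y,f)\asymp\|g(L)f-f\|^2+\frac1n\sum_{\mu}g(\mu)^2,\tag{11}$$

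where the sum runs over the eigenvalues of $L$ with multiplicity.

*Proof of Theorem 1.* Put $t=r^2/h^2$ and fix an integer $k_0\ge2/c_0$. Take $T=2\lceil k_0/t\rceil$ for $g_2$ and $g_\infty$, and $T=2\lceil k_0/t^2\rceil$ for $g_4$.

**Step 1: the spectrum.** In all four cases $P$ is similar to $W(\mathbf K+N)W$ for a bounded diagonal $W$. By Weyl's inequality, its eigenvalues lie within $O(\epsilon)$ of those of a positive semidefinite matrix of trace $O(r^{-m})$. Hence every $\mu$ lies in $[0,1+O(\epsilon)]$, and

$$\sum_\mu|1-\mu|^{k_0}\lesssim r^{-m}+n\epsilon^{k_0}\lesssim r^{-m}.\tag{12}$$

**Step 2: bias.** All three filters take values in $[0,1]$ on the spectrum. We have $1-g_2\le T\mu$ and $1-g_4\le T\mu^2$. Also $\operatorname{Maj}_k(x)\le(4x)^k$ and $1-\operatorname{Maj}_k(x)=\operatorname{Maj}_k(1-x)$. These give $1-g_\infty\le(4T\mu)^k$ and $g_\infty\lesssim g_2$.

In cases 2–4, Lemma 4 bounds the bias by $C(h^\beta+\epsilon h)\lesssim h^\beta$. In case 1, $(1-g_2)^2\le T\mu$, so the squared bias is $\lesssim T\mathcal E(f)\lesssim h^2$.

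**Step 3: variance.** On $[0,t_0]$ each filter is $O(e^{-\mu/t})$. By Lemma 3(c), these eigenvalues contribute $O(h^{-m})$ to $\sum g(\mu)^2$.

On the rest of the spectrum, both $|1-\mu|$ and $|1-\mu^2|$ are at most $\min(1-c,3|1-\mu|)$. Splitting the exponent $T$ in half gives $g\lesssim(1-c)^{1/t}|1-\mu|^{k_0}$. By (12), the contribution is $\lesssim(1-c)^{1/t}r^{-m}\lesssim h^{-m}$.

Equation (11) now gives $R\lesssim h^{2\beta}+1/(nh^m)\asymp h^{2\beta}$. □

### A.4 The Fourth-Order Barrier

*Proof of Lemma 1.* We have $a_0=g(0)>0$, so $\psi=\log g$ is defined on $[0,1/2]$. With $V=\sum_l\tau_l^2\ge1$,

$$-\psi''(\mu)=\sum_l\frac{\tau_l^2}{(1-\tau_l\mu)^2}\in[4V/9,\,4V].$$

The three given values of $\psi$ are $O(\zeta)$. Their second divided difference is a value of $\psi''/2$, so $1\le V\lesssim\zeta/\mu_2^2$. This proves $\mu_2\lesssim\sqrt\zeta$.

By the mean value theorem, $|\psi'|\lesssim\zeta/\mu_2$ somewhere in $[0,\mu_2]$. Integrating twice gives $|\psi(\mu)|\lesssim\zeta(1+\mu/\mu_2)^2$ on $[0,1/2]$. For small $c$ and $\zeta_0$, the interval $[0,c\mu_2/\sqrt\zeta]$ lies in $[0,1/2]$, and $|\psi|\le\log2$ on it.

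For a smoothing cascade, $-\psi'\in[V_1,2V_1]$, where $V_1=\sum_l\tau_l\ge1$. So $V_1\lesssim\zeta/\mu_2$ and $|\psi(\mu)|\lesssim\zeta(1+\mu/\mu_2)$. The conclusions follow in the same way. □

Write $\delta^2=R(g(L)Y,f)$. We use two consequences of (11). First,

$$\|\Pi_If\|_\sigma>0\quad\Longrightarrow\quad|g(\mu)-1|\lesssim\delta/\|\Pi_If\|_\sigma\ \text{ for some }\mu\in I.\tag{13}$$

Second, whenever Lemma 1 applies, decrease $c$ so that its interval lies in $[0,t_0]$. Counting eigenvalues with Lemma 3(c) gives

$$\delta^2\gtrsim\frac1n\Big(\frac{\mu_2}{r^2\sqrt\zeta}\Big)^{m/2},\tag{14}$$

with $\zeta$ in place of $\sqrt\zeta$ for smoothing cascades.

*Proof of Theorem 2.* Let $u_k=\cos(2\pi kx_1)$ and $F=1+au_1+a^2u_k$. We choose $a\le1/4$ small and then $k$ large. The target $f$ is a fixed small multiple of $F$.

**Step 1: three spectral windows.** The weighted mean of $F$ is at least $1/2$, so $\|\Pi_{\{0\}}F\|_\sigma\gtrsim1$.

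By Lemma 3(a), $u_1$ has $\sigma$-distance at least some $c_1>0$ from the constants, and $\mathcal E(u_1)\lesssim r^2$. Choose $C_1$ so that $\|\Pi_{(C_1r^2,\infty)}u_1\|_\sigma\le c_1/2$. Then, for small $a$,

$$\|\Pi_{(0,C_1r^2]}F\|_\sigma\ge ac_1/2-Ca^2\ge ac_1/4.$$

Next let $v=\Pi_{[0,2C_1r^2]}F$. Then $\mathcal E(v)\lesssim r^2$, so $\|\nabla\tilde v\|_2\lesssim1$ and $\|v-\tilde v\|\lesssim r$, with constants independent of $k$. Comparing Fourier coefficients at frequency $(k,0,\dots,0)$ gives $\|F-\tilde v\|_2\ge a^2/2-C/k$. Fix $k$ so that this is at least $a^2/4$. Since $r\to0$, Lemma 3(a) gives $\|F-v\|_\sigma\gtrsim1$. Finally $\mathcal E(F)\lesssim r^2$, so for a large constant $C_2$,

$$\|\Pi_{(2C_1r^2,\,C_2r^2]}F\|_\sigma\gtrsim1.$$

**Step 2: rigidity.** By (13) and the gap in Lemma 3(c), $|g-1|\le\zeta:=C\delta$ at zero and at two points $\mu_1,\mu_2\asymp r^2$ with $\mu_2\ge2\mu_1$. If $\zeta>\zeta_0$, then $\delta\gtrsim1$ and we are done. Otherwise (14) gives $\delta^{2+m/4}\gtrsim1/n$, that is, $\delta^2\gtrsim n^{-8/(8+m)}$. For smoothing cascades it gives $\delta^{2+m/2}\gtrsim1/n$, that is, $\delta^2\gtrsim n^{-4/(4+m)}$.

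**Step 3: symmetric GCN.** Its Laplacian is $D^{1/2}LD^{-1/2}$, where $L$ is the Laplacian of mean aggregation. So (11) holds with $(D/d)^{-1/2}f$ in place of $f$ on the right. For $p\equiv1$ this vector is $f+o(1)$, and the three window bounds persist. □

### A.5 Degree Rules

*Proof of Theorem 3.* We construct a design with two phases that conduct differently under the rule. Alternating them forces a smooth target to have spectral mass at high frequencies.

Normalize $\chi(1,1)=1$. Let $\kappa=\int Kz_1^2$ and $J(z)=K(z)z_1^2/\kappa$. Define the conductivity

$$\Gamma(x)=p(x)\int J(z)\,p(x+rz)\,\chi\big((K_r*p)(x),(K_r*p)(x+rz)\big)\,dz.$$

If $p$ equals a constant $y$ within distance $2r$ of $x$, then $\Gamma(x)=\Gamma_0(y):=y^2\chi(y,y)$.

**Step 1: two phases.** We choose a constant background $p_0$ and a second phase whose mean conductivity is strictly less than $\Gamma_0(p_0)$.

If $\partial_1\chi(1,1)\ne-1$, then $\Gamma_0'(1)\ne0$. Choose a small $a$, of the appropriate sign, with $\Gamma_0(1-3a)<\Gamma_0(1+a)$. Use the background $p_0=1+a$ and the constant second phase $1-3a$.

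If $\partial_1\chi(1,1)=-1$, use $p_0=1$ and the second phase $1+\frac12\cos(\omega x_1/r)$. Put

$$y=\widehat K(\omega e_1),\qquad y'=\widehat J(\omega e_1)=-\partial_1^2\widehat K(\omega e_1)/\kappa.$$

Let $U,U'$ be the values of the cosine at $x$ and $x+rz$. As $y\to0$, the integrand multiplying $J$ in $\Gamma$ is

$$(1+U/2)(1+U'/2)\big(1-y(U+U')/2+o(y)\big).$$

Average over one period and over $z$ with density $J$. Then $U^2$ and $U'^2$ have mean $1/2$, $UU'$ has mean $y'/2$, and terms of odd degree have mean zero. The mean conductivity is

$$1-\frac y4+\frac{y'(1-2y)}8+o(y).$$

A positive function tending to zero cannot be concave on a half-line. So there are arbitrarily large $\omega$ with $y'\le0$. Fix such an $\omega_0$, large enough that the mean is below one. By continuity, the mean stays uniformly below one near $\omega_0$.

**Step 2: the design.** Let $h_*=\max(r,n^{-1/(2+m)})$. Take a large constant $\Lambda$ and an even integer $\Lambda'$, both fixed below. Choose $\ell_1=(1+o(1))\Lambda h_*$ and $\ell_2=\Lambda'\ell_1$ with $1/\ell_2$ an integer.

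Place the second phase where the fractional parts of $x_1/\ell_1$ and $x_1/\ell_2$ are both at least $1/2$, and the background elsewhere. The second phase occupies stripes of width $\ell_1/2$ and total measure $1/4$. In the oscillating case, take $\omega=\omega_0+O(1/\Lambda)$ so that each stripe holds a whole number of periods. Then $\int p=1$ and $1/2\le p\le2$.

The function $\Gamma$ is $\ell_2$-periodic. Points within $2r$ of a stripe boundary have measure $O(1/\Lambda)$. Hence $\int\Gamma\le\Gamma_0(p_0)-c$ for all large $\Lambda$.

Fix a smooth $1$-periodic $\vartheta\ge0$ of mean one, supported in $[1/8,3/8]$ modulo one. For $\ell\in\{\ell_1,\ell_2\}$ put $\theta(x)=\vartheta(x_1/\ell)$. Its support is at distance at least $\ell/8>3r$ from the second phase. Let $\mathcal E^\theta$ be the Dirichlet form with an extra factor $\theta(X_i)$ in term $(i,j)$. It is positive semidefinite.

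Let $F=2+\sin(2\pi x_1)$, with derivative $F'$ in $x_1$, and take $f$ to be a fixed small multiple of $F$. W.h.p.,

$$r^{-2}\mathcal E^\theta(F)=\frac\kappa2\int\theta\,\Gamma F'^2+o(1),$$

for both values of $\ell$ and also for $\theta\equiv1$. To see this, replace $d_i/d$ by $(K_r*p)(X_i)$ using Lemma 2(a), and $F_j-F_i$ by its linear Taylor term. The resulting sum has the stated mean up to $o(1)$. Its variance is $O(1/n)$, because only terms sharing a node are correlated.

Since $\ell_2\to0$, the periodic factor $\theta\Gamma$ may be replaced by its mean. Also $\Gamma=\Gamma_0(p_0)$ on the support of $\vartheta(x_1/\ell)$. So, for both values of $\ell$,

$$\mathcal E^\theta(F)\ge\mathcal E(F)+c_2r^2,\tag{15}$$

where $c_2>0$ does not depend on $\Lambda$ or $\Lambda'$.

**Step 3: spectral mass at scale $\ell$.** Implied constants in this step do not depend on $\Lambda,\Lambda'$. For a small $\gamma>0$, let $u=\Pi_{[0,\gamma^2r^2/\ell^2]}F$ and $v=F-u$. Then

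$$\mathcal E(u),\mathcal E(v)\le\mathcal E(F)\lesssim r^2,\qquad\|Lu\|\lesssim\gamma r^2/\ell.$$

We claim that $\|v\|>\gamma\ell$. Suppose otherwise.

We first compare $\mathcal E^\theta(u)$ with $\mathcal E(u)$, using an oscillating test function as in homogenization (Tartar, 2009). Let $\Theta$ be a periodic primitive of $\vartheta-1$, and set

$$\psi=\ell\,\Theta(x_1/\ell)F'-(\theta-1)v.$$

Then $\|\psi\|\lesssim\ell$, so $|\mathcal E(\psi,u)|=|\langle\psi,Lu\rangle_\sigma|\lesssim\gamma r^2$. On each edge,

$$\psi_j-\psi_i=(\theta_i-1)(u_j-u_i)+O\big(r\ell+r^2/\ell+r|v_j|/\ell\big).$$

Cauchy–Schwarz now gives

$$|\mathcal E^\theta(u)-\mathcal E(u)|\lesssim(\gamma+1/\Lambda+o(1))\,r^2.\tag{16}$$

Next we bound $\mathcal E^\theta(F,v)$. On edges with $\theta_i\ne0$ we have $c_{ij}=\Gamma_0(p_0)w_i^*w_j^*+o(1)$. Put $G=\theta F'$, which is bounded and has Lipschitz constant $O(1/\ell)$. With $e=(1,0,\dots,0)$,

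$$\theta_i(F_j-F_i)=rz_{ij}^eG_i+O(r^2),\qquad G_i(v_j-v_i)=(Gv)_j-(Gv)_i+O(r|v_j|/\ell).$$

Antisymmetry of $z_{ij}$ gives

$$\mathcal E^\theta(F,v)=-\Gamma_0(p_0)\frac rn\sum_iw_i^*\eta_i^eG_iv_i+O(\gamma r^2)+o(r^2),$$

where $\eta^e$ is the moment error of the equalizing vector $w^*$. By (10), the first term is $O(\epsilon r^2)$.

Combine this with (16) and $\mathcal E^\theta(u)\ge\mathcal E^\theta(F)-2\mathcal E^\theta(F,v)$:

$$\mathcal E(F)\ge\mathcal E(u)\ge\mathcal E^\theta(F)-C(\gamma+1/\Lambda+o(1))\,r^2.$$

For a fixed small $\gamma$ and all large $\Lambda$, this contradicts (15). The claim follows.

Since $\|\Pi_{(C_3r^2/\ell^2,\infty)}F\|_\sigma^2\le\mathcal E(F)\ell^2/(C_3r^2)$, a large constant $C_3$ gives

$$\|\Pi_{I_\ell}F\|_\sigma\gtrsim\ell,\qquad I_\ell=(\gamma^2r^2/\ell^2,\,C_3r^2/\ell^2].$$

**Step 4: rigidity.** Fix $\Lambda$ large enough for the preceding steps and with $\Lambda^2\ge4C_3$. Fix $\Lambda'$ with $\Lambda'^2\ge2C_3/\gamma^2$. The weighted mean of $F$ is at least one. By (13), $|g-1|\le\zeta:=C\delta/h_*$ at zero, at some $\mu_1\in I_{\ell_2}$, and at some $\mu_2\in I_{\ell_1}$. These points satisfy $2\mu_1\le\mu_2\le1/2$ and $\mu_1\asymp\mu_2\asymp r^2/h_*^2$.

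If $\zeta>\zeta_0$, then $\delta\gtrsim h_*$. Otherwise Lemma 1 applies. When $h_*=r$, it gives $1\asymp\mu_2\lesssim\sqrt\zeta$, so $\delta\gtrsim h_*$. When $h_*=n^{-1/(2+m)}$, Equation (14) gives $\delta^2\gtrsim1/(nh_*^m)=h_*^2$. In every case $\delta^2\gtrsim h_*^2$. □

### A.6 Benchmarks

*Proof of Proposition 3.* Both parts use the testing reductions in Tsybakov (2009, Chapter 2).

(a) Partition the torus into cubes of side $\asymp h$. Place a smooth bump of height $\pm ch^\beta$ in each cube, with independent uniform signs. For small $c$, all these targets lie in $\mathcal F_\beta$. W.h.p., each cube contains $O(nh^m)$ nodes, and $\gtrsim nh^m$ of them lie where its bump has at least half its height.

Given $(X,A)$, flipping one sign changes the label law by Kullback–Leibler divergence $O(c^2nh^{2\beta+m})=O(c^2)$. So every test misjudges each sign with probability bounded below. Apply this to the majority of the predicted signs on the half-height nodes. A misjudged sign costs $\gtrsim h^{m+2\beta}$ in squared error and $\gtrsim h^{m+\beta}$ in excess classification error. Summing over the cubes proves (a).

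(b) Let $f$ be a small multiple of $\sin(2\pi x_1)$, and put $t=cr/\sqrt d$. Compare the joint laws of $(A,Y,(X_j)_{j\ne i})$ given $X_i=x$ and given $X_i=x+te_1$. Only $Y_i$ and the edges at $i$ are affected. Since $\sqrt K$ is Lipschitz and edge probabilities are at most $1/2$, the squared Hellinger distance is

$$\lesssim n\rho r^m(t/r)^2+t^2\lesssim c^2.$$

For small $c$, the total variation distance is at most $1/2$. On a set of $x$ of measure bounded below, $|f(x+te_1)-f(x)|\gtrsim t$. The two-point bound, averaged over uniform $x$, gives $\mathbb P\{|\hat f_i-f(X_i)|\ge c't\}\ge c'$ for every $i$.

Given $(X,A)$, the expected fraction of nodes with such an error lies in $[0,1]$ and has mean at least $c'$. It is therefore at least $c'/2$ with probability at least $c'/2$. On that event $R\gtrsim t^2\asymp r^2/d$. □
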